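\documentclass[11pt,twoside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfsigma}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CM}{\mathcal{CM}}
\newcommand{\PT}{\mathcal{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\dd}{\,\textup{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Two viscoelastic kernels from one measurement]{Determining two completely monotone kernels in linear viscoelasticity from one scalar measurement}
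\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work, we show that a single scalar time trace determines the density and both the shear and the bulk relaxation function of a three-dimensional viscoelastic material, provided these functions are completely monotone and integrable near zero. The trace is a local average of the displacement under a suitable tangential load on a flat part of the boundary. The body has to be homogeneous and isotropic near the sensor. Elsewhere, its shape, composition, and loading may be unknown. We find the exact threshold for the observation time, which is zero if one of the kernels is singular, and prove conditional stability for known density. Uniqueness fails under monotonicity of any finite order. For kernels that are merely of positive type, we prove that a bending and an extension test on a beam of known shape and density determine both kernels on the observation interval.
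\end{abstract}
\maketitle

\section{Introduction}
An isotropic viscoelastic material, such as a polymer or a soft tissue, has one memory kernel for changes of shape and another for changes of volume. Both may be singular, with different orders, and both have to be inferred from experiments. Kaltenbacher, Khristenko, Nikoli\'c, Rajendran, and Wohlmuth~\cite{KKNRW} compute them from the tip motion of a beam, using a bending and an extension test to tell the two apart. Their computations suggest that the problem is only mildly ill-posed. Their uniqueness argument, however, needs two excitations by eigenfunctions that decouple the kernels, and an infinite observation time. This leaves open whether the two tests determine the kernels, and also whether two measurements are needed at all.

In this work, we prove that one scalar function of time can determine both kernels. We apply a tangential load to a flat patch of the boundary and record an average of one displacement component inside the patch; the placement of the sensor is subject to a mild geometric condition. If the two relaxation functions are completely monotone and integrable near zero, this trace determines them on $(0,\infty)$. With an exponentially graded load, it determines the density as well (Theorem~\ref{thm:main}). The class in question contains Prony series, multi-term and distributed-order fractional kernels with positive weights, and we assume no parametric form or asymptotic expansion. The body must be flat, homogeneous, and isotropic in a neighborhood of the sensor that reaches just beyond the nearest edge of the load. The rest of it may be unknown. The observation time has to exceed the travel time of a pressure wave from that edge to the sensor, so any positive time suffices if one kernel is singular. For known density we also obtain conditional stability, of H\"older type for bounded kernels (Theorem~\ref{thm:stability}). The time cannot be shortened, and complete monotonicity cannot be replaced by finitely many sign conditions on the derivatives (Proposition~\ref{prop:sharp}). Finally, we settle the uniqueness question for the two beam tests of~\cite{KKNRW}. They determine kernels of positive type on the observation interval, with H\"older stability in bounded classes of completely monotone kernels (Theorem~\ref{thm:beam}).

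The mechanism behind the main result is a separation of scales. For large real values of the Laplace variable $s$, the response consists of an explicit shear wave, an exponentially smaller pressure wave from the edge of the load, and a still smaller contribution of the unknown part of the body. The ratios of these terms decay faster than $e^{-C\sqrt s}$ for every $C$, and a nonzero difference of two Stieltjes functions cannot decay so fast. One equation therefore splits into two exact identities. The main difficulty is a lower bound for the sensitivity of the edge wave to the bulk modulus. It has to be uniform in the Poisson ratio, which degenerates as $s\to\infty$ when the kernels have different orders. We derive it from a positivity property of the Rayleigh function.

Kernel identification has a long history. Closest to our problem are the works of Grasselli~\cite{Grasselli} and, for weakly singular kernels, Janno~\cite{Janno01} on several kernels of a three-dimensional body; see also~\cite{JannoLorenzi}. To our knowledge, the results of this type use a known body and at least one time trace per unknown kernel. For a single kernel, we refer to~\cite{JvW} for the Laplace transform method, to~\cite{AvdoninPandolfi,Pandolfi} for linear algorithms, and to~\cite{Janno24} for completely monotone kernels in diffusion with unknown history. Uniqueness on a finite interval in the style of Simon's local Borg--Marchenko theorem~\cite{Simon} is proved in~\cite{AIW} for one regular kernel in one dimension, and we use this idea for the beam. The recovery of fractional orders and damping terms in an unknown medium is studied by Jin and Kian~\cite{JinKian} and by Kaltenbacher and Rundell~\cite{KR}. For space-dependent kernels in scalar equations, the temporal jet at zero has recently been recovered from infinitely many measurements~\cite{CdHS,GS}. Stieltjes and complete Bernstein functions are established tools in viscoelasticity; see, e.g.,~\cite{Hanyga}. We are not aware of an earlier result that determines two independent nonparametric kernels of a viscoelastic body from one scalar trace.

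We proceed as follows. Section~\ref{sec:model} describes the model and the measurement. In Section~\ref{sec:analysis}, we analyze the response for large $s$. Section~\ref{sec:one} contains the results for one observation, and Section~\ref{sec:beam} treats the beam. Two lemmas on Laplace transforms are collected in the appendix.

\section{Modeling and problem setup}\label{sec:model}

\subsection{The viscoelastic wave model}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain or the half-space $\R^3_+=\{x_3>0\}$. Let $V\subset H^1(\Omega)^3$ consist of the fields that vanish on a possibly empty part $\Gamma_{\rm D}$ of the boundary. The body is at rest for $t\le0$, and its displacement satisfies
\begin{equation}\label{eq:state}
\langle\rho\bfu_{tt},\bfv\rangle+(\bfsigma,\eps(\bfv))_\Omega=\langle\bfF,\bfv\rangle\quad\text{for all }\bfv\in V,\qquad \bfsigma=\mathbb G*\eps(\bfu_t).
\end{equation}
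Here $\eps(\bfu)=\frac12(\nabla\bfu+\nabla\bfu^T)$, the convolution is taken in time, and $\bfF$ collects volume forces and tractions. Our interest lies in the isotropic two-kernel law
\begin{equation}\label{eq:law}
\bfsigma=2G*\eps_d(\bfu_t)+K*\mathbb I\tr\eps(\bfu_t),\qquad \eps_d=\eps-\tfrac13\mathbb I\tr\eps .
\end{equation}
This is the law of~\cite[Section 6]{KKNRW}, with $G=\mu_0+\frac12k_\eps$ and $K=\lambda_0+\frac23\mu_0+k_{\tr\eps}$. If the kernels $k_\eps$, $k_{\tr\eps}$ vanish at infinity, then $G$ and $K$ determine them together with the Lam\'e constants $\lambda_0$, $\mu_0$.

\subsection*{Assumptions on the kernels and the medium}
A hat denotes the Laplace transform in time. We write $G\in\PT$ if $G$ is real, $e^{-t}G\in L^1(0,\infty)$, and, for some $c>0$,
\begin{equation}\label{eq:P}
\Re\widehat G(s)\ge c\,|s|^{-2}\,\Re s\qquad\text{for }\Re s\ge1 .
\end{equation}
A positive constant plus a kernel with $\Re\widehat k\ge0$ satisfies this inequality. We write $G\in\CM$ if $G\not\equiv0$ is integrable near zero and $(-1)^jG^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge0$. By Bernstein's theorem, there is then a positive measure $\mathfrak m$ on $[0,\infty)$ with
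\begin{equation}\label{eq:Bernstein}
G(t)=\int e^{-t\tau}\,\mathfrak m(\textup{d}\tau),\qquad \widehat G(s)=\int\frac{\mathfrak m(\textup{d}\tau)}{s+\tau}.
\end{equation}
Hence $\CM\subset\PT$, with $c=\int(1+\tau)^{-2}\,\mathfrak m(\textup{d}\tau)\ge G(1)/2$. For the stability estimates we use, with $0\le\alpha<1$ and $E\ge1$, the classes
\[
\CM_{\alpha,E}=\{G\in\CM:\ G(1)\ge1/E,\quad G(t)\le Et^{-\alpha}\text{ for }0<t\le1\}.
\]

For a general body, we assume that $\rho$ and $1/\rho$ are positive and bounded, that the real tensor $\mathbb G(x,t)$ has the usual minor and major symmetries, that $\int_0^\infty e^{-t}|\mathbb G(x,t)|\dd t$ is bounded, and that
\[
\Re\big(\widehat{\mathbb G}(x,s)\mathbf y:\overline{\mathbf y}\big)\ge c\,|s|^{-2}\,\Re s\,|\mathbf y|^2
\]
for a.e.\ $x$, for $\Re s\ge1$, and for all complex symmetric matrices $\mathbf y$. The load is real, with $e^{-t}\bfF\in L^1(0,\infty;V^*)$.

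The transform of \eqref{eq:state} is $a(\widehat\bfu,\bfv)=\langle\widehat\bfF,\bfv\rangle$, with the bilinear form
\[
a(\bfu,\bfv)=\int_\Omega\big(\rho s^2\bfu\cdot\bfv+s\widehat{\mathbb G}\eps(\bfu):\eps(\bfv)\big)\dd x .
\]
Korn's inequality gives $\Re(\overline s\,a(\bfv,\overline\bfv))\ge c\,\Re s\,\|\bfv\|_{H^1}^2$. By the Lax--Milgram lemma, there is a unique solution, which is holomorphic in $s$ and satisfies
\begin{equation}\label{eq:apriori}
\|\widehat\bfu(s)\|_{H^1(\Omega)}\le C_0|s|\qquad\text{for }\Re s>1 .
\end{equation}
Thus \eqref{eq:state} has a unique solution among Laplace transformable $V$-valued distributions supported in $t\ge0$. We work with this solution throughout.

\subsection{The inverse problem}
We identify $\R^2$ with $\{x_3=0\}$. The sensor is a weight $0\le\eta\in L^2(\R^2)$ with nonempty compact support $S$, and the measurement is the scalar trace
\[
y(t)=\Obs\bfu(t),\qquad \Obs\bfv=\int_{\R^2}\eta\,v_1\dd x .
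\]
The applied traction is $\ell(t)h(x)\bfe_1$, where
\[
h(x)=e^{bx_2}\chi(x),\qquad b\in\R,
\]
and $\chi:\R^2\to[0,1]$ is measurable with compact support. With $Z=\supp(1-\chi)$ and supports understood in the essential sense, we assume that
\begin{equation}\label{eq:geometry}
d:=\dist(S,Z)>0,\qquad x_1\ne x_1'\ \text{ whenever }x\in S,\ x'\in Z,\ |x-x'|=d .
\end{equation}
In words, the sensor lies inside the loaded patch, and no shortest segment from the sensor to the edge of the patch is perpendicular to the force. For example, $\chi$ may be the indicator function of a disc, and $\eta$ that of a smaller disc in its interior whose center is displaced in the $x_1$-direction. The time profile satisfies $e^{-t}\ell\in L^1(0,\infty)$ and
\begin{equation}\label{eq:ell}
|\widehat\ell(s)|\ge s^{-n_0}\qquad\text{for some $n_0$ and all large real $s$}.
\end{equation}
A step is allowed, and so is the ramp with release used in~\cite{KKNRW}.

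Put $U_r=\{x\in\R^3:\dist(x,S)<r\}$ and $U_r^+=U_r\cap\R^3_+$, and fix any $D>d$. We call a loaded body \emph{admissible with material $(\rho,G,K)$} if
\begin{itemize}
\item $\Omega\cap U_D=U_D^+$ and $\Gamma_{\rm D}\cap U_D=\emptyset$;
\item in $U_D^+$, the density is the constant $\rho$ and \eqref{eq:law} holds with $G,K\in\PT$;
\item $\langle\bfF(t),\bfv\rangle=\ell(t)\int_{\R^2}hv_1\dd x$ for all $\bfv\in V$ with compact support in $U_D$.
\end{itemize}
The experiment $(\eta,\chi,b,\ell,D)$ is known and fixed. The inverse problem is to find $(\rho,G,K)$ from $y$ up to a time $T$, with no information on the body or the load outside $U_D$.

\subsection{Notation and preliminaries}
Positive constants $c$, $C$ may change from line to line. Quantities that belong to a second body carry a tilde. We set
\[
\mu=s\widehat G,\quad \kappa=s\widehat K,\quad M=\kappa+\tfrac43\mu,\quad A=\frac{\rho s^2}{M},\quad B=\frac{\rho s^2}{\mu},\quad p=\sqrt A .
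\]
For $G,K\in\PT$ and real $s\ge1$, there is $C_1$ such that
\begin{equation}\label{eq:range}
C_1^{-1}\le\mu,\kappa\le C_1s .
\end{equation}
It follows that $cs\le A<\frac34B\le Cs^2$. We will often use the consequence that \emph{every power of $s$ is $o(e^{\gamma p})$ for every $\gamma>0$}. By dominated convergence, we also have
\begin{equation}\label{eq:super}
M(s)=o(s),\qquad p(s)/\sqrt s\to\infty\qquad\text{as }s\to\infty .
\end{equation}

Let $J$ denote integration in time from $-\infty$. By \eqref{eq:apriori} and Laplace inversion on $\Re s=2$, the function $J^3y$ is continuous, vanishes for $t\le0$, and is bounded by $Ce^{2t}$. We measure the misfit by
\begin{equation}\label{eq:delta}
\delta=\max_{[0,T]}|J^3(y-\tilde y)| .
\end{equation}
The traces \emph{agree up to time $T$}, that is, as distributions on $(-\infty,T)$, exactly when $\delta=0$. For square integrable traces, $\delta\le T^{5/2}\|y-\tilde y\|_{L^2(0,T)}$. With $Y=\widehat y/\widehat\ell$, splitting the Laplace integral of $J^3(y-\tilde y)$ at $T$ gives
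\begin{equation}\label{eq:data}
|Y(s)-\tilde Y(s)|\le Cs^{n_0+3}\big(\delta+e^{-Ts}\big)\qquad\text{for large real }s .
\end{equation}

\section{Analysis of the response in the Laplace domain}\label{sec:analysis}
In this section, $s$ is real, and $\mu$, $\kappa$ are arbitrary numbers in the range \eqref{eq:range}. The phrase ``for large $s$'' refers to a threshold that depends only on the experiment, $\rho$, $C_0$, $C_1$, and the parameter $\gamma$ below. In the half-space, the form is
\[
a(\bfu,\bfv)=\int_{\R^3_+}\big(\rho s^2\bfu\cdot\bfv+2\mu\,\eps_d(\bfu):\eps_d(\bfv)+\kappa\Div\bfu\Div\bfv\big)\dd x .
\]
Let $\bfu^0\in H^1(\R^3_+)^3$ solve $a(\bfu^0,\bfv)=\int_{\R^2}hv_1\dd x$ for all $\bfv$, and put $H(s;\mu,\kappa)=\Obs\bfu^0$. The form is affine in $(\mu,\kappa)$ and uniformly coercive on $H^1$ for $s\ge1$. Therefore,
\begin{equation}\label{eq:smooth}
\|\bfu^0\|_{H^1}+|\partial_\mu H|+|\partial_\mu^2H|\le C .
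\end{equation}

\subsection{Localization and the shear wave}
We first show that distant parts of the body are screened at the rate of the pressure wave. The proof uses exponential weights in the manner of Agmon~\cite{Agmon}.

\begin{lemma}\label{lem:Agmon}
Let $0<r'<r$ and $p\ge1$. Suppose that a real field $\bfw\in H^1(U_r^+)^3$ satisfies $a(\bfw,\bfv)=0$ for all $\bfv\in H^1(\R^3_+)^3$ with compact support in $U_r$. Then
\[
|\Obs\bfw|\le Cs\,e^{-r'p}\|\bfw\|_{L^2(U_r^+)},\qquad C=C(r,r',\eta,\rho,C_1).
\]
\end{lemma}
\begin{proof}
Fix $\theta\in(r'/r,1)$ and let $\phi=(e^{-\theta p\dist(x,S)}-e^{-r'p})_+$. This Lipschitz function has compact support in $U_r$, and $|\nabla\phi|\le\theta p(\phi+e^{-r'p})$. Since $a(\bfw,\phi^2\bfw)=0$, the product rule gives
\[
a(\phi\bfw,\phi\bfw)=\int\Big(\mu|\bfw|^2|\nabla\phi|^2+\big(\kappa+\tfrac13\mu\big)(\bfw\cdot\nabla\phi)^2\Big)\dd x\le M\int|\nabla\phi|^2|\bfw|^2\dd x .
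\]
By $Mp^2=\rho s^2$ and Young's inequality, the right-hand side is at most
\[
\theta\rho s^2\|\phi\bfw\|_{L^2}^2+\frac{\rho s^2}{1-\theta}\,e^{-2r'p}\|\bfw\|_{L^2(U_r^+)}^2 .
\]
The first term can be absorbed. The claim follows from coercivity, the trace theorem, and $\phi=1-e^{-r'p}$ on $S$.
\end{proof}

\begin{proposition}\label{prop:local}
Put $\eta_b=\int\eta e^{bx_2}\dd x$ and $P=\mu(\rho s^2-b^2\mu)$, and let $0<\gamma<d$. For large $s$,
\begin{equation}\label{eq:shear}
|H(s;\mu,\kappa)-\eta_bP^{-1/2}|\le e^{-(d-\gamma)p},
\end{equation}
and every admissible body satisfies
\begin{equation}\label{eq:local}
|Y(s)-H(s;\mu(s),\kappa(s))|\le e^{-(D-\gamma)p}.
\end{equation}
\end{proposition}
\begin{proof}
The field
\[
\bfu^{\rm sh}=P^{-1/2}\exp\big(bx_2-\sqrt{B-b^2}\,x_3\big)\,\bfe_1
\]
is divergence free and solves $\mu\Delta\bfu^{\rm sh}=\rho s^2\bfu^{\rm sh}$. Its traction on $\R^2$ is $e^{bx_2}\bfe_1$, which equals $h\bfe_1$ in $U_d$. Lemma~\ref{lem:Agmon}, applied to $\bfu^0-\bfu^{\rm sh}$ with $r=d$ and $r'=d-\gamma/2$, gives \eqref{eq:shear}. For \eqref{eq:local}, we apply it to $\widehat\bfu/\widehat\ell-\bfu^0$ with $r=D$ and $r'=D-\gamma/2$. In both cases, the $L^2$ norm is bounded by a power of $s$, by \eqref{eq:apriori}, \eqref{eq:ell}, and \eqref{eq:smooth}.
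\end{proof}

\subsection{The pressure wave from the edge of the load}
The leading term in \eqref{eq:shear} does not depend on $\kappa$. The next result shows that the remainder does, and that its dependence is essentially as strong as \eqref{eq:shear} permits.

\begin{proposition}\label{prop:edge}
Let $\gamma>0$. For large $s$ and all $\mu$ and $\kappa\ge\tilde\kappa$ in the range \eqref{eq:range},
\begin{equation}\label{eq:edge}
H(s;\mu,\tilde\kappa)-H(s;\mu,\kappa)\ge e^{-(d+\gamma)p}\,(\kappa-\tilde\kappa),
\end{equation}
where $p$ belongs to the pair $(\mu,\kappa)$.
\end{proposition}

We prepare the proof with two lemmas. For $z\ge0$, put $\zeta_A=\sqrt{z+A}$ and $\zeta_B=\sqrt{z+B}$, and introduce the Rayleigh function
\[
R(z)=(2z+B)^2-4z\,\zeta_A\zeta_B .
\]
Let $\tilde R$ be the same function with $\tilde A$ in place of $A$.

\begin{lemma}\label{lem:Rayleigh}
Let $1\le A\le\tilde A<\frac34B$. Then $R,\tilde R\ge B^2+Bz/2$ for $z\ge0$, and there is a positive measure $\nu$ on $[A,\infty)$ such that
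\begin{equation}\label{eq:W}
W(z):=\frac1{(\zeta_A+\zeta_{\tilde A})R\tilde R}=\int\frac{\nu(\textup{d}\tau)}{(z+\tau)^3},\qquad \nu([A,A+4])\ge\frac1{18\pi B^5}.
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy transform of the semicircle gives
\[
\zeta_A\zeta_B=z+\frac{A+B}2-\frac1\pi\int_A^B\frac{\sqrt{(\tau-A)(B-\tau)}}{z+\tau}\dd\tau ,
\]
and therefore
\begin{equation}\label{eq:R}
R(z)=B^2+2(B-A)z+\frac4\pi\int_A^B\frac z{z+\tau}\sqrt{(\tau-A)(B-\tau)}\dd\tau .
\end{equation}
This proves the lower bound and shows that $R$ is a complete Bernstein function. The reciprocal of such a function is a Stieltjes function~\cite[Theorems 6.2 and 7.3]{SSV}. Since $z/R(z)\to1/(2(B-A))$ as $z\to\infty$, this means that
\[
\frac1{R(z)}=\int_{[0,\infty)}\frac{\nu_2(\textup{d}\tau)}{z+\tau},\qquad\nu_2\ge0,\qquad \nu_2([0,\infty))=\frac1{2(B-A)}\ge\frac1{2B}.
\]
Formula \eqref{eq:R} continues $R$ holomorphically to $\mathbb C\setminus[-B,-A]$. On $(-A,0]$, the definition shows that $R>0$. For $z\le-3B$, we have $z/(z+\tau)\le\frac32$ in \eqref{eq:R}, and $B-A>B/4$ yields
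\[
R(z)\le B^2-6B(B-A)+\tfrac34(B-A)^2\le B^2-\tfrac{21}4B(B-A)<0 .
\]
By Stieltjes inversion, $\nu_2$ is supported in $[A,3B]$. The measure $\nu_3$ of $1/\tilde R$ has the same support property and the same lower bound on its mass. Next, with $A_\theta=A+\theta(\tilde A-A)$,
\[
\frac1{\zeta_A+\zeta_{\tilde A}}=\frac12\int_0^1\frac{\textup{d}\theta}{\sqrt{z+A_\theta}}=\frac1{2\pi}\int_0^1\!\int_{A_\theta}^\infty\frac{\textup{d}\tau\dd\theta}{(z+\tau)\sqrt{\tau-A_\theta}}=:\int\frac{\nu_1(\textup{d}\tau)}{z+\tau}.
\]
Restricting to $\theta\le1/B$ and $\tau\le A_\theta+1$, we find $\nu_1([A,A+2])\ge1/(\pi B)$.

We multiply the three representations and use the identity
\[
\prod_{j=1}^3\frac1{z+\tau_j}=2\iint\frac{\textup{d}\theta_2\dd\theta_3}{(z+\theta_1\tau_1+\theta_2\tau_2+\theta_3\tau_3)^3},
\]
where the integral is over $\theta_j\ge0$, $\theta_1+\theta_2+\theta_3=1$. Thus $\nu$ is the image of the measure $2\dd\theta_2\dd\theta_3\otimes\nu_1\otimes\nu_2\otimes\nu_3$ under $\sum\theta_j\tau_j$. This sum lies in $[A,A+4]$ if $\tau_1\le A+2$ and $\theta_2,\theta_3\le1/(3B)$. Hence $\nu([A,A+4])\ge2(3B)^{-2}(\pi B)^{-1}(2B)^{-2}$.
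\end{proof}

For $q>|b|$, let $g_n$ be the convolution kernel of $(q^2-\Delta)^{-n}$ on $\R^2$, and put
\[
I_n(q)=-\iint\eta(x)\,(\partial_1^2g_n)(x-x')\,h(x')\dd x'\dd x,\qquad n=2,3 .
\]
These integrals depend only on the experiment.

\begin{lemma}\label{lem:I}
For every $\gamma>0$, all sufficiently large $q$, and $n=2,3$,
\[
e^{-(d+\gamma)q}\le I_n(q)\le e^{-(d-\gamma)q}.
\]
\end{lemma}
\begin{proof}
Let $r=|x|$, and let $\mathsf K_0$, $\mathsf K_1$ be the modified Bessel functions. We have $g_1=\mathsf K_0(qr)/(2\pi)$, $g_2=r\mathsf K_1(qr)/(4\pi q)$, and $\partial_1g_{n+1}=-x_1g_n/(2n)$. Hence
\begin{equation}\label{eq:Bessel}
\partial_1^2g_2=\frac1{4\pi}\Big(\frac{qx_1^2}r\mathsf K_1(qr)-\mathsf K_0(qr)\Big),\qquad
\partial_1^2g_3=\frac1{16\pi}\Big(x_1^2\mathsf K_0(qr)-\frac rq\mathsf K_1(qr)\Big).
\end{equation}
These functions are integrable against $e^{|b|r}$, and their integrals along lines parallel to $\bfe_1$ vanish. We may thus subtract $e^{bx_2'}$ from $h(x')$ and obtain
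\begin{equation}\label{eq:I}
I_n(q)=\iint_{S\times Z}(\partial_1^2g_n)(x-x')\;\eta(x)\,(1-\chi(x'))\,e^{bx_2'}\dd x'\dd x .
\end{equation}
For $r\ge d$, we have $\mathsf K_j(qr)=\sqrt{\pi/(2qr)}\,e^{-qr}(1+O(1/q))$. So $|\partial_1^2g_n|\le Cq(1+r^2)e^{-qr}$ there, which gives the upper bound.

By \eqref{eq:geometry} and compactness, there is $\gamma_0\in(0,\gamma)$ such that $|x_1-x_1'|\ge c$ for all pairs in $S\times Z$ with $|x-x'|\le d+\gamma_0$. For these pairs and large $q$, \eqref{eq:Bessel} gives
\[
(\partial_1^2g_n)(x-x')\ge cq^{-1/2}e^{-q|x-x'|}.
\]
The weight in \eqref{eq:I} is nonnegative, and it has positive mass on $\{|x-x'|<d+\gamma_0/2\}$. These pairs therefore contribute at least $cq^{-1/2}e^{-(d+\gamma_0/2)q}$. The pairs with $|x-x'|>d+\gamma_0$ contribute $O(qe^{-(d+\gamma_0)q})$, and the lower bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
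\emph{The surface symbol.} We recall Lamb's solution of the half-space problem~\cite{Lamb}. Take the Fourier transform in $(x_1,x_2)$, with dual variable $\xi\ne0$, and let $z=|\xi|^2$. The tangential component perpendicular to $\xi$ is a multiple of $e^{-\zeta_Bx_3}$, and its ratio of surface displacement to traction is $1/(\mu\zeta_B)$. In the components along $\xi/|\xi|$ and $\bfe_3$, the decaying solutions are
\[
c_A\,(i|\xi|,-\zeta_A)\,e^{-\zeta_Ax_3}+c_B\,(\zeta_B,i|\xi|)\,e^{-\zeta_Bx_3}.
\]
The normal traction vanishes if and only if $(2z+B)c_A=2i|\xi|\zeta_Bc_B$. The traction along $\xi$ is then $\mu Rc_B/(2z+B)$, and the surface displacement along $\xi$ is $B\zeta_Bc_B/(2z+B)$. Consequently, $u_1^0|_{\R^2}$ is obtained from $h$ by the Fourier multiplier
\[
N(\xi)=\frac{\xi_2^2}{z}\,\frac1{\mu\zeta_B}+\frac{\xi_1^2}z\,\frac{B\zeta_B}{\mu R}.
\]
Since $R-\tilde R=4z\zeta_B(\tilde A-A)/(\zeta_A+\zeta_{\tilde A})$, we get
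\[
\tilde N-N=\frac{4B}\mu\,(\tilde A-A)\,\xi_1^2\,(z+B)\,W(z).
\]
We insert \eqref{eq:W} and write $z+B=(z+\tau)+(B-\tau)$. The multiplier $\xi_1^2(z+B)W(z)$ is bounded and $\eta,h\in L^2$, so the theorems of Plancherel and Fubini yield
\begin{equation}\label{eq:mixture}
H(s;\mu,\tilde\kappa)-H(s;\mu,\kappa)=\frac{4B}\mu(\tilde A-A)\int\Big(I_2(\sqrt\tau)+(B-\tau)I_3(\sqrt\tau)\Big)\,\nu(\textup{d}\tau).
\end{equation}

\noindent\emph{The lower bound.} By \eqref{eq:range}, the factor in front of the integral is at least $c(\kappa-\tilde\kappa)$. Choose $\gamma'>0$ with $2\gamma'<\gamma$ and $\frac2{\sqrt3}(d-2\gamma')>d+2\gamma'$. For large $s$, Lemma~\ref{lem:I} with $\gamma'$ applies to all $\tau\ge A$, and $A+4\le B$. The integrand is positive on $[A,B]$. By \eqref{eq:W}, this interval contributes at least
\[
cB^{-5}e^{-(d+\gamma')(p+2)}\ge2e^{-(d+2\gamma')p}.
\]
For $\tau>B$, the integrand is at least
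\[
-\tau e^{-(d-\gamma')\sqrt\tau}\ge-\tau^{-3}e^{-(d-2\gamma')\sqrt B}\ge-\tau^{-3}e^{-(d+2\gamma')p},
\]
because $\sqrt B\ge2p/\sqrt3$. Finally, $\int\tau^{-3}\nu(\textup{d}\tau)=W(0)\le1$. The integral in \eqref{eq:mixture} is thus at least $e^{-(d+2\gamma')p}$, and \eqref{eq:edge} follows.
\end{proof}

\section{Determination of the kernels from one observation}\label{sec:one}
For $G,K\in\CM$, the travel time of a pressure wave from the edge of the load to the sensor is
\[
T_0=d\,\sqrt{\frac{\rho}{K(0+)+\frac43G(0+)}}=d\lim_{s\to\infty}\frac{p(s)}s .
\]
In particular, $T_0=0$ if $G$ or $K$ is unbounded.

\begin{theorem}\label{thm:main}
Let the experiment satisfy \eqref{eq:geometry} and \eqref{eq:ell}. Consider two admissible bodies with materials $(\rho,G,K)$ and $(\tilde\rho,\tilde G,\tilde K)$, where $G,K,\tilde G,\tilde K\in\CM$. Assume that $b\ne0$ or that $\rho=\tilde\rho$. If the traces $y$ and $\tilde y$ agree up to a time $T>T_0$, then
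\[
\rho=\tilde\rho,\qquad G=\tilde G,\qquad K=\tilde K\qquad\text{on }(0,\infty).
\]
Here $T_0$ is the travel time of the first material.
\end{theorem}
\begin{proof}
We first derive two inequalities for an arbitrary misfit $\delta$, since we will need them again. Let $p_*=\min\{p,\tilde p\}$, and fix $\gamma>0$ with
\[
4\gamma<d,\qquad d+4\gamma<D,\qquad (d+3\gamma)T_0<dT .
\]
For large $s$, we have $Ts\ge(d+3\gamma)p_*$, and \eqref{eq:data} gives
\begin{equation}\label{eq:data2}
|Y-\tilde Y|\le\delta e^{\gamma p_*}+e^{-(d+2\gamma)p_*}.
\end{equation}
By Proposition~\ref{prop:local}, $\eta_b|P^{-1/2}-\tilde P^{-1/2}|\le\delta e^{\gamma p_*}+5e^{-3\gamma p_*}$. As $0<P,\tilde P\le Cs^3$, we obtain
\begin{equation}\label{eq:first}
|P-\tilde P|\le\delta e^{2\gamma p_*}+e^{-\gamma p_*}\qquad\text{for large }s .
\end{equation}
If $\rho=\tilde\rho$, the two materials share the function $H$. With $\overline\mu=\max\{\mu,\tilde\mu\}$, estimates \eqref{eq:smooth}, \eqref{eq:local}, and \eqref{eq:data2} then give
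\[
|H(s;\overline\mu,\kappa)-H(s;\overline\mu,\tilde\kappa)|\le C|\mu-\tilde\mu|+\delta e^{\gamma p_*}+3e^{-(d+2\gamma)p_*}.
\]
The value of $p$ that belongs to $(\overline\mu,\max\{\kappa,\tilde\kappa\})$ is at most $p_*$. Proposition~\ref{prop:edge}, with $\gamma/2$ in place of $\gamma$, therefore yields
\begin{equation}\label{eq:second}
|\kappa-\tilde\kappa|\le e^{2dp_*}\big(\delta+|\mu-\tilde\mu|\big)+e^{-\gamma p_*}\qquad\text{for large $s$, if }\rho=\tilde\rho .
\end{equation}

\noindent\emph{The density and the shear kernel.} Now let $\delta=0$. By \eqref{eq:growth}, the function $P-\tilde P$ has the growth required in Lemma~\ref{lem:propagation}. By \eqref{eq:first} and \eqref{eq:super}, it decays faster than $e^{-C\sqrt s}$ for every $C$. Part (ii) of that lemma shows that $P=\tilde P$ for all $s>0$, including small $s$. We have
\[
s^{-4}P(s)=x(\rho-b^2x),\qquad x=\widehat G(s)/s,
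\]
and $x$ runs through $(0,\infty)$ as $s$ does. If $b\ne0$, the maximum of $s^{-4}P(s)$ is thus $\rho^2/(4b^2)$. Hence $\rho=\tilde\rho$ in either case, and
\begin{equation}\label{eq:factor}
P-\tilde P=(\mu-\tilde\mu)\big(\rho s^2-b^2(\mu+\tilde\mu)\big).
\end{equation}
The last factor is at least one for large $s$. So $\mu=\tilde\mu$ for large $s$, and $G=\tilde G$.

\smallskip
\noindent\emph{The bulk kernel.} Inequality \eqref{eq:second} now reads $|\kappa-\tilde\kappa|\le e^{-\gamma p_*}$. A second application of Lemma~\ref{lem:propagation}(ii) gives $\kappa=\tilde\kappa$, that is, $K=\tilde K$.
\end{proof}

We next make the argument quantitative. The interval $[t_1,t_2]$ below may extend beyond the observation time.

\begin{theorem}\label{thm:stability}
Let \eqref{eq:geometry} and \eqref{eq:ell} hold. Fix an admissible body with $G,K\in\CM_{\alpha,E}$, a time $T>T_0$, a constant $C_0$, and $0<t_1<t_2$. There are $c,C>0$ with the following property. For every admissible body with $\tilde\rho=\rho$ and $\tilde G,\tilde K\in\CM_{\alpha,E}$ that satisfies \eqref{eq:apriori} and has misfit $\delta\in(0,1)$,
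\[
\max_{[t_1,t_2]}\big(|G-\tilde G|+|K-\tilde K|\big)\le C\exp\Big(-c\,|\log\delta|^{\frac{2-2\alpha}{2-\alpha}}\Big).
\]
For $\alpha=0$, the right-hand side is $C\delta^c$.
\end{theorem}
\begin{proof}
The class $\CM_{\alpha,E}$ is bounded on $[t_1,t_2]$, so we may assume that $L=|\log\delta|$ is large. In this class, $c\le\mu,\kappa\le Cs^\alpha$ for $s\ge1$. Hence \eqref{eq:first} and \eqref{eq:second} hold for $s\ge x_0^2$, with $x_0$ independent of the second body. Put $\Phi(x)=p_*(x^2)$. By \eqref{eq:Bernstein}, $M(s)$ is nondecreasing and $M(s)/s$ is nonincreasing. Thus $\Phi(x)/x$ is continuous and nondecreasing, and
\[
\Phi(2x)\le4\Phi(x),\qquad cx^{2-\alpha}\le\Phi(x)\le Cx^2\qquad\text{for }x\ge1 .
\]
Define $X_1$ by $\Phi(2X_1)=L/(4d)$, and let $\Lambda=\Phi(X_1)/X_1$. Since $\Phi(X_1)\ge L/(16d)$ and $X_1\le CL^{1/(2-\alpha)}$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\ge cL^{(1-\alpha)/(2-\alpha)} .
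\end{equation}
For $x_0\le x\le2X_1$, we have $\delta\le e^{-4d\Phi(x)}$. At $s=x^2$, relations \eqref{eq:first}--\eqref{eq:factor} then give
\begin{equation}\label{eq:both}
|\mu-\tilde\mu|\le2e^{-\gamma\Phi(x)},\qquad |\kappa-\tilde\kappa|\le e^{2d\Phi(x)}|\mu-\tilde\mu|+2e^{-\gamma\Phi(x)} .
\end{equation}

The first bound is too weak to be inserted into the second, so we transfer it to smaller $x$. On $[X_1,2X_1]$, it gives $|\mu-\tilde\mu|\le e^{-\gamma\Lambda X_1/2}$. By Lemma~\ref{lem:propagation}(i), there is $c_1>0$ such that, for large $\Lambda$,
\[
|(\mu-\tilde\mu)(x^2)|\le e^{-c_1\Lambda x}\qquad\text{for }2\le x\le X_1 .
\]
Let $\theta=\min\{1/2,c_1/(4d)\}$, and choose $X_2\in[1,X_1]$ with $\Phi(X_2)=\theta\Lambda X_2$. Then $X_2\ge c\Lambda$. For $x\in[X_2/2,X_2]$, we have $\theta\Lambda X_2/4\le\Phi(x)\le\theta\Lambda x$, and \eqref{eq:both} yields
\[
|(\kappa-\tilde\kappa)(x^2)|\le e^{-c_1\Lambda x/2}+2e^{-\gamma\theta\Lambda X_2/4}.
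\]
With $X=X_2/2$, both differences are therefore at most $e^{-c_2\Lambda X}$ on $[X,2X]$, where we take $c_2>0$ so small that $c_2\Lambda\le X$. Lemma~\ref{lem:propagation}(iii) bounds $G-\tilde G$ and $K-\tilde K$ on $[t_1,t_2]$ by $Ce^{-c\Lambda^2}$. The claim follows from \eqref{eq:Lambda}.
\end{proof}

Neither the condition on the time nor complete monotonicity can be dropped from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
\textup{(i)} Let $G,K,\tilde K\in\CM$ be bounded, with $\tilde K(0+)\le K(0+)$. Any two admissible bodies with materials $(\rho,G,K)$ and $(\rho,G,\tilde K)$ have traces that agree up to time $T_0$.

\textup{(ii)} Consider the homogeneous half-space with traction $\ell h\bfe_1$, where $b=0$, $\rho=1$, and $G=K=1+e^{-t}$. Let $T>0$, $n\in\mathbb N$, and a real $\psi\in C_c^\infty(0,\infty)$ be given. For every sufficiently small $\theta>0$, put $\tilde K=K+\theta\psi$. Then there is a smooth $\tilde G$ such that $\tilde G,\tilde K\in\PT$,
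\[
(-1)^j\tilde G^{(j)}>0,\qquad(-1)^j\tilde K^{(j)}>0\qquad\text{for }0\le j\le n,
\]
and the traces for $(G,K)$ and $(\tilde G,\tilde K)$ agree up to time $T$.
\end{proposition}
\begin{proof}
(i) We have $P=\tilde P$ and $p,\tilde p\ge sT_0/d$. By Proposition~\ref{prop:local}, $|Y-\tilde Y|\le4e^{-(1-\gamma/d)T_0s}$ for every $\gamma\in(0,d)$ and large $s$. Lemma~\ref{lem:Simon}, applied to $J^3(y-\tilde y)$, gives the claim.

(ii) Let $\mathcal E(s;\mu,\kappa)=H(s;\mu,\kappa)-\eta_b/(s\sqrt\mu)$. For large real $s$ and $(\mu,\kappa)\in[1,3]^2$, we have $|\mathcal E|\le e^{-ds/6}$ by \eqref{eq:shear}, and $|\partial_\mu^2\mathcal E|\le C$ by \eqref{eq:smooth}. Taylor's formula with step $e^{-ds/12}$ gives
\begin{equation}\label{eq:contraction}
|\partial_\mu\mathcal E|\le Ce^{-ds/12}.
\end{equation}
Call a $\theta$-dependent holomorphic function $f$ on $\Re s>1$ \emph{small} if it is real on the real axis and $\sup|s^jf(s)|=O(\theta)$ for every $j$. For instance, $\tilde\kappa-\kappa=\theta s\widehat\psi$ is small. Small perturbations of $\mu(s)=\kappa(s)=2-1/(s+1)$ preserve \eqref{eq:P} as $\theta\to0$. Thus $H$ and $\mathcal E$ are defined for them on $\Re s>1$. By the resolvent identity and the Lax--Milgram bound, $H$ and $\mathcal E$ change by small functions under such perturbations. Starting from $\mu^{(0)}=\mu$, we can therefore carry out any fixed number of steps of the iteration
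\[
\frac{\eta_b}{s\sqrt{\mu^{(j+1)}}}=\frac{\eta_b}{s\sqrt\mu}+\mathcal E(s;\mu,\kappa)-\mathcal E(s;\mu^{(j)},\tilde\kappa),
\]
and each $\mu^{(j)}-\mu$ is small. For large real $s$, \eqref{eq:contraction} gives $|\mu^{(j+1)}-\mu^{(j)}|\le C(Cse^{-ds/12})^j$. We fix $j$ with $jd/12>T$ and obtain
\[
H(s;\mu^{(j)},\tilde\kappa)-H(s;\mu,\kappa)=\frac{\eta_b}{s\sqrt{\mu^{(j)}}}-\frac{\eta_b}{s\sqrt{\mu^{(j+1)}}}=O(e^{-Ts}).
\]
The function $(\mu^{(j)}-\mu)/s$ is the Laplace transform of a smooth function whose derivatives are all $O(\theta e^{2t})$. Multiply the latter by a smooth cutoff that equals one for $t\le T$ and zero for $t\ge T+1$, and add the result to $G$. This defines $\tilde G$. For small $\theta$, the functions $\tilde G$ and $\tilde K$ lie in $\PT$ and satisfy the sign conditions. Moreover, $\tilde\mu-\mu^{(j)}=O(se^{-Ts})$, so that $Y-\tilde Y=O(se^{-Ts})$ by \eqref{eq:smooth}. Lemma~\ref{lem:Simon} completes the proof.
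\end{proof}

\begin{remark}[On the assumptions]
The flat patch provides the exact solution $\bfu^{\rm sh}$, and our argument does not cover curved patches. A Newtonian viscosity, that is, a Dirac mass in $G$ or $K$, is excluded because it violates \eqref{eq:super}. We do not know whether the exponent in Theorem~\ref{thm:stability} is optimal. In the tests of~\cite{KKNRW}, load and sensor cover the whole end face of the beam, so Theorem~\ref{thm:main} does not apply to them. It does apply to the same beam if a tangential load and a sensor as in \eqref{eq:geometry} are placed in the interior of that face.
\end{remark}

\section{Bending and extension of a beam}\label{sec:beam}
We now turn to the two tests of~\cite[Section 6]{KKNRW}. Let $\Omega=(0,1)\times\Sigma$, where $\Sigma\subset\R^2$ is a bounded Lipschitz domain. The beam has a known constant density $\rho$ and obeys \eqref{eq:law} throughout. It is clamped at $x_1=0$, its lateral boundary is free, and there are no volume forces. For $j=1$ (extension) and $j=2$ (bending), we apply the traction $\ell(t)\bfe_j$ on $\{1\}\times\Sigma$, with $\ell$ as in \eqref{eq:ell}, and record
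\[
y_j(t)=\int_{\{1\}\times\Sigma}\bfu(t)\cdot\bfe_j\dd S .
\]
Let $\delta$ be the sum of the two misfits \eqref{eq:delta}.

\begin{theorem}\label{thm:beam}
Let $T>0$ and $G,K,\tilde G,\tilde K\in\PT$. Both traces agree up to time $T$ if and only if $G=\tilde G$ and $K=\tilde K$ a.e.\ in $(0,T)$. If all four functions belong to $\CM_{\alpha,E}$, then for $0<t_1<t_2$,
\[
\max_{[t_1,t_2]}\big(|G-\tilde G|+|K-\tilde K|\big)\le C\delta^c,
\]
where $c,C>0$ depend only on $\Sigma$, $\rho$, $\ell$, $T$, $\alpha$, $E$, $t_1$, and $t_2$.
\end{theorem}
\begin{proof}
For large real $s$, we regard $Y_j=\widehat y_j/\widehat\ell$ as a function of $(m_1,m_2)=(M,\mu)$ on the set
\[
\mathcal R_s=\{\mu\ge C_1^{-1},\ \tfrac43\mu<M\le\theta s\},
\]
where $\theta\in(0,1)$ will be chosen below. This set is convex in the variables $\log m_i$. By \eqref{eq:super}, it contains the values of both materials for large $s$, and the threshold is uniform on $\CM_{\alpha,E}$. With norms in $L^2(\Omega)$, the energy is
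\[
a(\bfv,\bfv)=\rho s^2\|\bfv\|^2+Q_1(\bfv)+Q_2(\bfv),
\]
where $Q_1(\bfv)=M\|\Div\bfv\|^2$ and $Q_2(\bfv)=2\mu(\|\eps(\bfv)\|^2-\|\Div\bfv\|^2)$. If $\bfu_j$ solves the transformed problem with traction $\bfe_j$, then
\begin{equation}\label{eq:Jacobian}
Y_j=a(\bfu_j,\bfu_j),\qquad m_i\,\partial Y_j/\partial m_i=-Q_i(\bfu_j).
\end{equation}

\noindent\emph{Uniform coercivity.} On a bounded Lipschitz domain in $\R^3$, the trace-free Korn inequality $\|\bfv\|_{H^1}\le C(\|\bfv\|+\|\eps_d(\bfv)\|)$ holds; see~\cite[Theorem 1.1]{Dain}. Since $\mu\le\rho s^2$, it implies
\begin{equation}\label{eq:Korn}
\mu\|\bfv\|_{H^1}^2+M\|\Div\bfv\|^2\le Ca(\bfv,\bfv),\qquad
\|\bfv\|_{L^2(\partial\Omega)}^2\le C\|\bfv\|\,\|\bfv\|_{H^1}\le\frac{Ca(\bfv,\bfv)}{s\sqrt\mu}.
\end{equation}
In particular, the quadratic forms $Q_i$ are bounded in the energy norm, uniformly on $\mathcal R_s$ and in $\theta$.

\smallskip
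\noindent\emph{Comparison with plane waves.} Put $q_j=s\sqrt{\rho/m_j}\ge\sqrt{\rho s}$ and
\[
\bfv_j=f_j(x_1)\bfe_j,\qquad f_j(x_1)=\frac{\sinh(q_jx_1)}{m_jq_j\cosh q_j},\qquad Y_j^0=\frac{|\Sigma|}{m_jq_j}.
\]
The field $\bfv_j$ satisfies the equation and the conditions at both ends. Direct integration gives, uniformly as $s\to\infty$,
\[
a(\bfv_j,\bfv_j)=(1+o(1))Y_j^0,\qquad Q_j(\bfv_j)=(\tfrac12+o(1))Y_j^0,\qquad Q_i(\bfv_j)=0\quad\text{for }i\ne j .
\]
On the lateral boundary, with normal $\mathbf n$, the tractions of $\bfv_1$ and $\bfv_2$ are $(M-2\mu)f_1'\mathbf n$ and $\mu f_2'n_2\bfe_1$. They are bounded by $\cosh(q_jx_1)/\cosh q_j$, so their squared $L^2$ norms are at most $C/q_j$. We test the equation for $\bfw_j=\bfu_j-\bfv_j$ with $\bfw_j$ and use \eqref{eq:Korn} to get
\[
a(\bfw_j,\bfw_j)\le\frac C{q_js\sqrt\mu}\le\frac{Cm_j}{s\sqrt\mu}\,Y_j^0\le C\theta\,Y_j^0 .
\]
By \eqref{eq:Jacobian}, it follows that $Y_j/Y_j^0=1+O(\sqrt\theta)+o(1)$ and
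\[
\Big(\frac{\partial\log Y_j}{\partial\log m_i}\Big)_{i,j}=-\frac12\,\mathrm{Id}+O(\sqrt\theta)+o(1).
\]

\noindent\emph{Inversion.} Fix $\theta$ so small that the last error has norm at most $1/4$ and $Y_j\ge Y_j^0/2\ge cs^{-3/2}$ for large $s$. Integrating along segments in logarithmic coordinates gives $|\log m-\log\tilde m|\le4|\log Y-\log\tilde Y|$, with logarithms taken componentwise. Together with $m_i\le s$ and \eqref{eq:data}, this yields
\begin{equation}\label{eq:beam}
|\mu-\tilde\mu|+|\kappa-\tilde\kappa|\le Cs^{n_0+6}\big(\delta+e^{-Ts}\big)\qquad\text{for large }s .
\end{equation}
If $\delta=0$, Lemma~\ref{lem:Simon} shows that $G=\tilde G$ and $K=\tilde K$ a.e.\ in $(0,T)$. Conversely, these equalities imply that $\mu-\tilde\mu$ and $\kappa-\tilde\kappa$ are $O(se^{-Ts})$. By coercivity, the same is true of $Y_j-\tilde Y_j$, and Lemma~\ref{lem:Simon} gives $\delta=0$.

For the stability estimate, it suffices to consider small $\delta$. If $\delta=0$, the claim follows from the analyticity of completely monotone functions. Otherwise, let $X=|\log\delta|^{1/2}$. For $s\in[X^2,4X^2]$, the right-hand side of \eqref{eq:beam} is at most $e^{-c_3X^2}$, where $c_3=\frac12\min\{1,T\}$. Lemma~\ref{lem:propagation}(iii) with $\Lambda=c_3X$ completes the proof.
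\end{proof}

\appendix
\section{Auxiliary results on Laplace transforms}
The first result is~\cite[Lemma A.2.1]{Simon}, applied to the restriction of $g$ to $(0,T)$.

\begin{lemma}\label{lem:Simon}
Let $e^{-3t}g\in L^1(0,\infty)$. If $\widehat g(s)=O(e^{-T's})$ as $s\to+\infty$ for every $T'<T$, then $g=0$ a.e.\ in $(0,T)$.
\end{lemma}

For $G\in\CM$, formula \eqref{eq:Bernstein} continues $\mu=s\widehat G$ holomorphically to $\mathbb C\setminus(-\infty,0]$. If $\Re w\ge1$ and $\tau\ge0$, then $|w\pm i\sqrt\tau|\ge1$, and hence $1+\sqrt\tau\le3|w|\,|w\pm i\sqrt\tau|$. Multiplying these two inequalities gives $1+\tau\le9|w|^2|w^2+\tau|$, so that
\begin{equation}\label{eq:growth}
|\mu(w^2)|\le9\,\widehat G(1)\,|w|^4\qquad\text{for }\Re w\ge1 .
\end{equation}
Part (ii) of the next lemma is a classical Phragm\'en--Lindel\"of theorem. We include the proof because we need the quantitative parts (i) and (iii). For related extrapolation estimates, see~\cite{BG}.

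\begin{lemma}\label{lem:propagation}
Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, with $|f(w^2)|\le C_2|w|^n$ for $\Re w\ge1$, where $C_2\ge1$ and $n\ge0$.
\begin{enumerate}
\item[(i)] Let $X\ge2$, $\Lambda>0$, and $|f(x^2)|\le e^{-\Lambda X}$ for $X\le x\le2X$. Then, with an absolute constant $c_0>0$,
\[
|f(w^2)|\le C_2|w|^ne^{-c_0\Lambda(\Re w-1)}\qquad\text{for }\Re w\ge1,\ |w|\le X .
\]
\item[(ii)] If $f(s)=O(e^{-C\sqrt s})$ as $s\to+\infty$ for every $C$, then $f\equiv0$.
\item[(iii)] Let $f=s\widehat g$, where $g$ is a difference of two functions in $\CM_{\alpha,E}$. If the hypothesis of \textup{(i)} holds with $\Lambda\le X$, then $|g|\le Ce^{-c\Lambda^2}$ on $[t_1,t_2]\subset(0,\infty)$, where $c$ and $C$ depend only on $\alpha$, $E$, $t_1$, and $t_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $w=1+X\zeta$ and $F(\zeta)=f(w^2)/(C_2w^n)$. Then $|F|\le1$ for $\Re\zeta\ge0$, and $|F|\le e^{-\Lambda X}$ on $[1,3/2]$. Let $\omega$ be the harmonic measure of this segment in $\{\Re\zeta>0\}\setminus[1,3/2]$. The maximum principle gives $\log|F|\le-\Lambda X\omega$. By positivity and Hopf's lemma, $\omega(\zeta)\ge c_0\Re\zeta$ on the half-disc $\Re\zeta\ge0$, $|\zeta|\le1$. This proves the claim, since $|w-1|\le|w|\le X$.

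(ii) For any $\Lambda$, the hypothesis of (i) holds for all large $X$. Letting $\Lambda\to\infty$, we obtain $f(w^2)=0$ for $\Re w>1$.

(iii) By \eqref{eq:growth}, we may take $n=4$. Let $r=\Lambda\min\{1,c_0/(8t_2)\}$. Since $g$ is bounded on $[t_1,t_2]$, we may assume that $r\ge4$. By \eqref{eq:Bernstein} and Fubini's theorem,
\[
g(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}\,\frac{f(s)}s\dd s,
\]
where $\mathcal C$ consists of the arc $|s|=r^2$, $|\arg s|\le2\pi/3$, and the two rays $\arg s=\pm2\pi/3$, $|s|\ge r^2$. For $s=w^2\in\mathcal C$, we have $\Re w-1\ge|w|/4$ and $|e^{st}|\le e^{r^2t_2}\le e^{c_0\Lambda|w|/8}$. By (i), the integrand is at most $C|w|^2e^{-c_0\Lambda|w|/8}$ where $r\le|w|\le X$. Where $|w|>X\ge\Lambda$, it is at most $C|w|^2e^{-t_1|w|^2/2}$. Both parts contribute at most $Ce^{-c\Lambda^2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Agmon} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
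\bibitem{AIW} S.~A. Avdonin, S.~A. Ivanov, and J.~M. Wang, \emph{Inverse problems for the heat equation with memory}, arXiv:1612.02129.
\bibitem{AvdoninPandolfi} S.~Avdonin and L.~Pandolfi, \emph{A linear algorithm for the identification of a weakly singular relaxation kernel using two boundary measurements}, arXiv:1609.07918.
\bibitem{BG} H.~J. Brown and Y.~Grabovsky, \emph{On feasibility of extrapolation of completely monotone functions}, SIAM J. Math. Anal. 56 (2024).
\bibitem{CdHS} G.~Covi, M.~de Hoop, and M.~Salo, \emph{Propagation of singularities and inverse problems for the viscoacoustic wave equation}, arXiv:2603.24497.
\bibitem{Dain} S.~Dain, \emph{Generalized Korn's inequality and conformal Killing vectors}, Calc. Var. Partial Differential Equations 25 (2006), 535--540.
\bibitem{Grasselli} M.~Grasselli, \emph{Determining the relaxation tensor in linear viscoelasticity of integral type}, Japan J. Indust. Appl. Math. 11 (1994), 131--153.
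\bibitem{GS} H.~Grebnev and P.~Stefanov, \emph{High-frequency wave propagation for the viscoelastic wave equation with singular memory}, arXiv:2608.30138.
\bibitem{Hanyga} A.~Hanyga, \emph{A simple proof of a duality theorem with applications in scalar and anisotropic viscoelasticity}, arXiv:1805.07275.
\bibitem{Janno01} J.~Janno, \emph{Identification of weakly singular relaxation kernels in three-dimensional viscoelasticity}, J. Math. Anal. Appl. 262 (2001), 133--159.
\bibitem{Janno24} J.~Janno, \emph{Inverse problems for a generalized fractional diffusion equation with unknown history}, arXiv:2402.00482.
\bibitem{JannoLorenzi} J.~Janno and A.~Lorenzi, \emph{Recovering degenerate kernels in hyperbolic integro-differential equations}, Z. Anal. Anwend. 21 (2002), 399--430.
\bibitem{JvW} J.~Janno and L.~von Wolfersdorf, \emph{Inverse problems for memory kernels by Laplace transform methods}, Z. Anal. Anwend. 19 (2000), 489--510.
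\bibitem{JinKian} B.~Jin and Y.~Kian, \emph{Recovery of the order of derivation for fractional diffusion equations in an unknown medium}, SIAM J. Appl. Math. 82 (2022), 1045--1067.
\bibitem{KKNRW} B.~Kaltenbacher, U.~Khristenko, V.~Nikoli\'c, M.~L. Rajendran, and B.~Wohlmuth, \emph{Determining kernels in linear viscoelasticity}, J. Comput. Phys. 464 (2022), 111331; arXiv:2112.14071.
\bibitem{KR} B.~Kaltenbacher and W.~Rundell, \emph{Determining damping terms in fractional wave equations}, Inverse Problems 38 (2022), 075004.
\bibitem{Lamb} H.~Lamb, \emph{On the propagation of tremors over the surface of an elastic solid}, Philos. Trans. Roy. Soc. London Ser. A 203 (1904), 1--42.
\bibitem{Pandolfi} L.~Pandolfi, \emph{A linear algorithm for the identification of a relaxation kernel using two boundary measures}, Inverse Problems 31 (2015), 105003.
\bibitem{SSV} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.
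\bibitem{Simon} B.~Simon, \emph{A new approach to inverse spectral theory, I. Fundamental formalism}, Ann. of Math. 150 (1999), 1029--1057.
\end{thebibliography}

\end{document}
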